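# Quasiconvex Lifting for Triangulation with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Least median of squares (LMS) triangulation tolerates almost 50% outliers, but it lacks the quasiconvexity that makes ℓ∞ triangulation tractable. We show that lifting the unknown point to a moment matrix restores quasiconvexity and retains robustness. For calibrated cameras, a relaxation with 4×4 matrices recovers the point, with error linear in the noise, under any fixed fraction of adversarial outliers below one half. This requires that the noise is small, that few cameras are nearly collinear with the point, and that at most half are nearly coplanar with it. A reweighted least squares iteration on a geodesically convex cost achieves a guarantee of the same form without an inlier threshold. Higher lifts need no assumption on the camera arrangement or the outliers. For N linear-fractional Euclidean residuals in d variables, with each depth restricted to a range of ratio κ, a lift of degree poly(d, 1/ε, 1/γ, log κ) approximates every quantile within a factor 1+ε and a rank error γN. The degree is independent of N, the noise level and the conditioning of the data.*

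## 1. Introduction

Triangulation recovers a scene point $x$ from its images in $N$ cameras of known pose. Each reprojection error $r_i(x)$ is quasiconvex, so the largest error can be minimized by bisection over convex feasibility problems [9, 11]. A single wrong match can ruin this estimate. The LMS criterion [14],

$$\min_x\ \operatorname*{median}_{i=1,\dots,N}\ r_i(x), \tag{1}$$

resists almost 50% outliers, but the median is not quasiconvex. Zhang, Chin and Suter [19] identify this as the main obstacle, and develop a deterministic plane sweep method that seeks a local minimum of (1). Local optimality, however, gives no bound on the distance to the true point.

This raises a basic question: must we choose between convexity and a breakdown point of one half?

The usual convex compromise, the sum of distances to the viewing rays, falls far short. Suppose that the cameras lie in a cone of half-angle $\alpha$ at the true point, and that the inliers are exact. Moving along the axis increases each inlier distance at rate at most $\sin\alpha$. It can decrease each outlier distance at rate at least $\cos\alpha$. An outlier fraction above $\tan\alpha$ therefore displaces the minimizer. We show that convexity and optimal robustness become compatible when $x$ is replaced by a matrix.

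**Existing algorithms** Exact methods enumerate small subsets of the views [13, 6], and are costly for large $N$. Ke and Kanade [11] use bisection with a conservative feasibility test, without an approximation guarantee.

Semidefinite relaxations of truncated least squares [8, 18] are often tight in experiments with many outliers. We know of no proof that they tolerate an adversarial fraction close to one half in triangulation. Sum-of-squares methods do have guarantees at high outlier rates [10, 4]. Those guarantees assume conditions such as certifiable anti-concentration, and the programs have size superlinear in $N$.

**Contributions** We study a hierarchy of semidefinite relaxations of (1). Each level is quasiconvex in the error threshold and has $O(N)$ blocks.

1. The first level uses $4\times4$ matrices. Suppose that a fraction $1/2+\gamma$ of the views have small error and that the cameras are spread as in Assumption 1. Then every feasible solution locates the point up to a constant multiple of the noise (Theorem 1). No estimator can tolerate half of the views being adversarial.
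2. Under the same spread assumption, a reweighted least squares iteration achieves such a bound in a logarithmic number of passes over the data (Theorem 2). It minimizes a geodesically convex cost and uses no inlier threshold.
3. A level independent of $N$ approximates every quantile within a factor $1+\varepsilon$ and a rank error $\gamma N$ (Theorem 3). This holds for all camera arrangements and all outlier rates, and also for resectioning, homography fitting and linear regression. The only restriction is a range for the depths, whose ratio enters logarithmically.

**Differentiation against sampling** In fixed dimension, solving (1) on a subsample already gives fast approximations with a small rank error [2]. Our results are not a gain in asymptotic running time. They show that convex problems, which have no spurious local minima and whose infeasibility proves lower bounds, can give such guarantees.

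**Origins of the techniques** The relaxation is a sparse form of Lasserre's hierarchy [12]. The cost in Theorem 2 is a regularized form of the Grassmannian likelihood of Auderset, Mazza and Ruh [1], which extends Tyler's estimator [15]. Their existence criterion fails when half of a set of lines in projective 3-space share a point. Zhang [20] and Hardt and Moitra [7] exploit degeneracies of this kind for subspace recovery.

The proof of Theorem 3 rounds by reweighting with a sum of squares, as in [3]. It replaces the flatness condition of [5] by an approximate one. To our knowledge, the three guarantees above are new.

## 2. Background

We consider residuals of the form

$$r_i(x)=\frac{|a_i(x)|}{c_i(x)},\qquad x\in\mathbb R^d, \tag{2}$$

where $a_i$ is a vector of affine functions, $c_i$ is an affine function called the *depth*, and $|\cdot|$ is the Euclidean norm. Linear regression is the case $c_i=1$.

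For triangulation, $d=3$. Let a calibrated camera have centre $o_i$, rotation $R_i$ and measurement $u_i$ in normalized image coordinates. With $y=R_i(x-o_i)$, we have $c_i=y_3$ and $a_i=(y_1,y_2)-u_iy_3$. The *viewing line* $L_i=\{a_i=0\}$ passes through $o_i$, and

$$\operatorname{dist}(x,L_i)\le |a_i(x)|,\qquad |c_i(x)|\le|x-o_i|. \tag{3}$$

**The lifted problem** Let $\mathcal P_t$ be the space of polynomials of degree at most $t$. The *level-$t$ relaxation* at threshold $\rho\ge0$ and rank $k$ asks for linear functionals $\Lambda,\Lambda_1,\dots,\Lambda_N$ on $\mathcal P_{2t}$ such that

$$\Lambda(1)=1,\qquad \textstyle\sum_i\Lambda_i=k\Lambda, \tag{4a}$$

$$0\le\Lambda_i(f^2)\le\Lambda(f^2)\qquad \forall f\in\mathcal P_t, \tag{4b}$$

$$\Lambda_i\big((\rho^2c_i^2-|a_i|^2)f^2\big)\ge0\qquad \forall f\in\mathcal P_{t-1}. \tag{4c}$$

A point $x$ with $k$ residuals at most $\rho$ gives a solution. Take $\Lambda(f)=f(x)$, with $\Lambda_i=\Lambda$ for those $k$ views and $\Lambda_i=0$ for the others.

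System (4) is a semidefinite feasibility problem, and its solution set grows with $\rho$. Minimizing $\rho$ is therefore a quasiconvex problem, solvable by bisection.

At level one, put $\tilde x=(1,x)$, $X=\Lambda(\tilde x\tilde x^T)$ and $Y_i=\Lambda_i(\tilde x\tilde x^T)$, with indices starting from 0. The constraints become

$$X_{00}=1,\qquad 0\preceq Y_i\preceq X,\qquad \textstyle\sum_iY_i=kX,$$

together with one linear inequality per view. The estimate is $\hat x=(X_{10},X_{20},X_{30})$.

We write SOS for "sum of squares of polynomials". Nonnegative quadratic polynomials and nonnegative binary forms are SOS, and so are products of SOS polynomials. Running times assume exact arithmetic.

## 3. Convex triangulation with breakdown point one half

Fix $0<\gamma\le1/2$ and $0<\theta\le1$, and put $\Gamma=12/(\theta\sqrt\gamma)$. We call a camera *near* a line or plane through the true point $x^*$ if the sine of the angle between $o_i-x^*$ and that line or plane is less than $\theta$.

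**Assumption 1.** *All cameras satisfy $0<|o_i-x^*|\le R$, and:*

- *at least $(1/2+\gamma)N$ views, the inliers, satisfy $|a_i(x^*)|\le\rho\,c_i(x^*)$, where $0\le\rho\le\theta/2$;*
- *at most $\gamma N/2$ cameras are near any one line through $x^*$;*
- *at most $N/2$ cameras are near any one plane through $x^*$.*

The other measurements are arbitrary. The second condition is necessary up to a constant factor: if $2\gamma N$ cameras lie on a line through $x^*$, two points of that line can both have $(1/2+\gamma)N$ exact inliers. The third condition is a limitation of our first-level results. It excludes cameras on a straight track, a case covered by Theorem 3.

Identify a vector $\psi\in\mathbb R^4$ with the affine function $\psi\cdot\tilde x$. Let $V_i$ be the two-dimensional space of affine functions vanishing on $L_i$. Let the rows of $A_i\in\mathbb R^{2\times4}$ be a basis of $V_i$ with orthonormal gradients. For $X\succ0$ and a regularizer $\eta>0$, define

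$$C_i(X)=A_iXA_i^T+\eta^2X_{00}I,\qquad \Phi(X)=\frac1N\sum_i\log\det C_i(X)-\frac12\log\det X. \tag{5}$$

The cost $\Phi$ is invariant under scaling of $X$. Algorithm 1 minimizes it. There, $e_0=(1,0,0,0)^T$.

---

**Algorithm 1** Lifted reweighted least squares.

**Require:** $A_1,\dots,A_N$, regularizer $\eta$, margin $\gamma$.

1. $R_0\leftarrow\eta+\max_i|o_i-o_1|$ and $X\leftarrow\tilde o_1\tilde o_1^T+\operatorname{diag}(0,R_0^2,R_0^2,R_0^2)$.
2. $G\leftarrow\frac1N\sum_i\big(A_i^TC_i(X)^{-1}A_i+\eta^2\operatorname{tr}(C_i(X)^{-1})\,e_0e_0^T\big)$.
3. **If** all eigenvalues of $2GX$ are at most $1+\gamma/6$, **return** $\hat x=(X_{10},X_{20},X_{30})$.
4. $X\leftarrow G^{-1}/(G^{-1})_{00}$, and go to Step 2.

---

Both (4) and Algorithm 1 commute with translations, so we place $x^*$ at the origin in the proofs. Given $X\succeq0$ with $X_{00}=1$, write $\|\psi\|^2=\psi^TX\psi$. Let $M$ be the lower right $3\times3$ block of $X$. Denote its eigenvalues by $s_1^2\ge s_2^2\ge s_3^2$, with $s_j\ge 0$, and put $s_4=0$. Since $M\succeq\hat x\hat x^T$, we have $|\hat x|\le s_1$.

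### 3.1. Counting constraints

The following lemma explains the value one half. In every subspace of $\mathbb R^3$, the views constrain on average more than half of the dimensions.

**Lemma 1.** *Under Assumption 1, let $Q$ be the orthogonal projection onto a subspace of $\mathbb R^3$ of dimension $j\in\{1,2,3\}$. There are subspaces $E_i\subseteq V_i$ with*

$$\frac1N\sum_i\dim E_i\ge\frac{j+\gamma}2$$

*such that every $\psi\in E_i$ with $|\nabla\psi|=1$ satisfies $|\psi(0)|\le\rho R$ and $|Q\nabla\psi|\ge\theta/3$.*

*Proof.* Call $\psi\in V_i$ *admissible* if $|\nabla\psi|=1$ and $|\psi(0)|\le\rho|o_i|$. For an inlier, (3) shows that every $\psi\in V_i$ with unit gradient is admissible. For an outlier, there is an admissible $\psi$ with $\psi(0)=0$.

Put $v_i=o_i/|o_i|$. Since $\psi(o_i)=0$, an admissible function satisfies $|\nabla\psi\cdot v_i|\le\theta/2$. Let $n\ge(1/2+\gamma)N$ be the number of inliers. Any $E_i$ not specified below is $\{0\}$.

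*Case $j=3$.* Take $E_i=V_i$ for an inlier, and the span of an admissible function for an outlier. The dimensions sum to $N+n\ge(3+\gamma)N/2$.

*Case $j=2$.* Let $\nu$ be a unit normal of the plane. Suppose that camera $i$ is not near the plane, so that $|v_i\cdot\nu|\ge\theta$. The gradient $g$ of an admissible function then satisfies $|g\pm\nu|\ge\theta/2$ for both signs. Hence

$$|Qg|^2\ge1-|g\cdot\nu|=\tfrac12\min_\pm|g\pm\nu|^2\ge\theta^2/8 .$$

For these cameras, take $E_i$ as in the case $j=3$. For an inlier near the plane, take the span of a nonzero function in $V_i$ whose gradient lies in the plane. The dimensions sum to at least $n+N/2\ge(2+\gamma)N/2$.

*Case $j=1$.* Let $u$ be a unit vector on the line, and consider an inlier that is not near the line. The sine of the angle between $L_i$ and $v_i$ is at most $\theta/2$. The sine of the angle between $L_i$ and $u$ is therefore at least $\theta/2$. Project $u$ onto the plane perpendicular to $L_i$, and normalize. This gives the gradient $g$ of an admissible function with $|g\cdot u|\ge\theta/2$. Let $E_i$ be its span. The dimensions sum to at least $n-\gamma N/2\ge(1+\gamma)N/2$. □

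### 3.2. Locating the point

**Lemma 2.** *Under Assumption 1, suppose that $X_{00}=1$, that $0\preceq Y_i\preceq X$, and that*

$$\frac1N\sum_iY_i\succeq\Big(\frac12-\frac\gamma{12}\Big)X .$$

*Suppose also that, for some $\omega\ge0$, $\psi^TY_i\psi\le\omega^2$ whenever $\psi\in V_i$ has unit gradient. Then $s_1\le2\Gamma^3(\rho R+\omega)$.*

*Proof.* Put $\Delta=\rho R+\omega$. We prove that $s_j\le\Gamma(s_{j+1}+\Delta)$ for $j=1,2,3$. This gives $s_1\le(\Gamma+\Gamma^2+\Gamma^3)\Delta\le2\Gamma^3\Delta$.

Suppose that the inequality fails for some $j$. Work in the inner product space of affine functions modulo those with $\|\psi\|=0$. Each $Y_i$ defines an operator on this space with $0\preceq Y_i\preceq I$.

Let $Q$ project onto the span of $j$ leading eigenvectors of $M$. The functions $g\cdot x$ with $Qg=g$ form a subspace $\mathcal V$ of dimension $j$, since $s_j>0$. Let $P$ be the orthogonal projection onto $\mathcal V$, and take the spaces $E_i$ from Lemma 1.

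For $\psi\in E_i$ with unit gradient $g$, write

$$\psi=(Qg)\cdot x+(g-Qg)\cdot x+\psi(0).$$

The first term lies in $\mathcal V$ and has norm at least $\theta s_j/3$. The second is orthogonal to $\mathcal V$ and has norm at most $s_{j+1}$. The third has norm at most $\rho R$. Therefore

$$\|P\psi\|\ge\frac{\theta s_j}3-\rho R>\frac3{\sqrt\gamma}(s_{j+1}+\Delta),$$

$$\|Y_i^{1/2}P\psi\|\le\|Y_i^{1/2}\psi\|+\|\psi-P\psi\|\le s_{j+1}+\Delta .$$

Thus $P$ is injective on $E_i$, and the quadratic form of $Y_i$ is at most $\gamma/9$ on unit vectors of $PE_i$. It follows that

$$\operatorname{tr}(PY_i)\le j-(1-\gamma/9)\dim E_i .$$

Averaging over $i$, and using $j+\gamma\le7/2$, we get

$$\frac j2-\frac\gamma4\ \le\ \frac1N\sum_i\operatorname{tr}(PY_i)\ \le\ j-\Big(1-\frac\gamma9\Big)\frac{j+\gamma}2\ \le\ \frac j2-\frac{11\gamma}{36}.$$

This is a contradiction. □

**Theorem 1.** *Suppose that Assumption 1 holds with $\rho\le1/(10\Gamma^3)$, and let $k=\lceil N/2\rceil$. The level-one relaxation is feasible at threshold $\rho$. Every solution at any threshold at most $\rho$ satisfies*

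$$|\hat x-x^*|\le10\,\Gamma^3\rho R .$$

*In particular, exact inliers give exact recovery.*

*Proof.* The point $x^*$ gives a solution. For any solution, and any $\psi\in V_i$ with unit gradient, (3) and (4) give

$$\psi^TY_i\psi\le\Lambda_i(|a_i|^2)\le\rho^2\Lambda_i(c_i^2)\le\rho^2\Lambda(|x-o_i|^2)\le2\rho^2(3s_1^2+R^2).$$

Apply Lemma 2 with $\omega=\rho(\sqrt6\,s_1+\sqrt2\,R)$. Since $2\sqrt6\,\Gamma^3\rho\le1/2$, we obtain

$$s_1\le2(1+\sqrt2)\Gamma^3\rho R+s_1/2 .$$

Hence $|\hat x|\le s_1\le10\Gamma^3\rho R$. □

### 3.3. Convergence of Algorithm 1

**Lemma 3.** *Under Assumption 1, put $\Delta=\rho R+\eta$. On the set $\{X\succ0:X_{00}=1\}$, the cost $\Phi$ attains its minimum and satisfies*

$$\Phi(X)\ge2\log(\eta^2\theta^2/27)-3\log\Delta .$$

*Proof.* Put $\ell_j=\log(1+s_j^2/\Delta^2)$, so that $\ell_4=0$. For each $j$, apply Lemma 1 to the span of $j$ leading eigenvectors of $M$, and call the resulting spaces $E_i^j$.

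The matrix $C_i(X)$ represents the form $\|\psi\|^2+\eta^2|\nabla\psi|^2$ on $V_i$. If $\psi\in E_i^j$ has unit gradient $g$, then $\sqrt{g^TMg}\le\|\psi\|+\rho R$. Consequently

$$\frac{\theta^2}9(s_j^2+\Delta^2)\le g^TMg+\Delta^2\le2\|\psi\|^2+3\Delta^2\le\frac{3\Delta^2}{\eta^2}\big(\|\psi\|^2+\eta^2\big).$$

Put $b=\eta^2\theta^2/27$. By the Courant–Fischer theorem, the $p$-th largest eigenvalue of $C_i(X)$ is at least $be^{\ell_j}$ whenever $\dim E_i^j\ge p$. It is always at least $b$. Using the smallest such $j$ for each of $p=1,2$, we find

$$\log\det C_i(X)\ge2\log b+\sum_{j=1}^3(\ell_j-\ell_{j+1})\dim E_i^j .$$

By Lemma 1, the average of the right side over $i$ is at least $2\log b+\frac12(\ell_1+\ell_2+\ell_3)+\frac\gamma2\ell_1$. Hence

$$\Phi(X)\ge2\log b-3\log\Delta+\frac\gamma2\ell_1+\frac12\log\frac{\det(M+\Delta^2I)}{\det X}.$$

The last two terms are nonnegative, because $\det X=\det(M-\hat x\hat x^T)\le\det M$. On a sublevel set of $\Phi$, they also bound $M$ above and $\det X$ away from zero. Sublevel sets are therefore compact. □

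**Theorem 2.** *The cost $\Phi$ is geodesically convex on the positive definite matrices. Suppose that Assumption 1 holds and $0<\eta\le R$. Then Algorithm 1 stops after $O\big(\gamma^{-2}\log(2R/(\eta\theta))\big)$ iterations, each of $O(N)$ operations, and returns a point with*

$$|\hat x-x^*|\le2\Gamma^3(\rho R+\eta).$$

*The point read from any minimizer of $\Phi$, scaled to $X_{00}=1$, satisfies the same bound.*

*Proof.* *Convexity.* A geodesic has the form $X(\tau)=Be^{\tau H}B^T$ with $H$ diagonal. Along it, $C_i(X(\tau))$ is a sum of fixed positive semidefinite matrices with coefficients $e^{\tau H_{jj}}$. By the Cauchy–Binet formula, its determinant is a nonnegative combination of exponentials in $\tau$, so its logarithm is convex. The function $\log\det X(\tau)$ is affine.

*Progress.* The matrix $G$ is positive definite unless all viewing lines are parallel. Assumption 1 excludes this, since all inlier cameras would then be near one line through $x^*$.

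We have $\operatorname{tr}(GX)=2$, so the eigenvalues $\mu_1,\dots,\mu_4$ of $2GX$ are positive and sum to 4. Put $X'=(2G)^{-1}$, a multiple of the next iterate. Concavity of $\log\det$, applied to each $C_i$, gives

$$\Phi(X')-\Phi(X)\le\operatorname{tr}\big(G(X'-X)\big)+\tfrac12\log\det(2GX)=\tfrac12\sum_j(\log\mu_j-\mu_j+1).$$

Every summand is nonpositive. If some $\mu_j>1+\gamma/6$, the right side is at most $-\gamma^2/288$.

Initially $\det X=R_0^6$ and $\det C_i\le6R_0^4$, so $\Phi\le\log(6R_0)\le\log(18R)$. Lemma 3, with $\Delta\le2R$, now bounds the number of iterations.

*Accuracy.* When the algorithm stops, put

$$Y_i=X-XA_i^TC_i^{-1}A_iX .$$

Since $C_i=A_iXA_i^T+\eta^2I$, we have $0\preceq Y_i\preceq X$ and $A_iY_iA_i^T\preceq\eta^2I$. The stopping test gives

$$\frac1N\sum_iY_i\succeq X-XGX\succeq\Big(\frac12-\frac\gamma{12}\Big)X .$$

Lemma 2 applies with $\omega=\eta$. A minimizer of $\Phi$ satisfies $2GX=I$, so it also passes the test. □

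The regularizer $\eta$ may be far smaller than the noise, since it enters the iteration count only logarithmically.

## 4. Results for arbitrary geometry and outlier rates

The first level cannot certify that a consensus of one half is absent. To see this, identify $\mathbb R^4$ with $\mathbb C^2$, and take $N/2$ orthogonal pairs of distinct complex lines, none at infinity. They define pairwise skew viewing lines in $\mathbb R^3$. Taking $X=I$, with $Y_i$ the orthogonal projections onto these complex lines, satisfies (4) with $k=N/2$ and $\rho=0$.

We now show that higher levels close this gap for all residuals of the form (2). Scaling $a_i$ and $c_i$ by the same positive constant does not change $r_i$. We may therefore write near and far limits on the depths as

$$\mathcal D=\{x\in\mathbb R^d:\ 1\le c_i(x)\le\kappa\ \ \forall i\}.$$

For regression, $\kappa=1$ and $\mathcal D=\mathbb R^d$. We add to (4) the constraints

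$$\Lambda\big((c_i-1)f^2\big)\ge0,\qquad\Lambda\big((\kappa-c_i)f^2\big)\ge0\qquad\forall f\in\mathcal P_{t-1}. \tag{6}$$

The resulting program has $5N$ semidefinite blocks, each of order at most $\binom{t+d}d$.

Let $\rho_t(k)$ be the infimum of its feasible thresholds. Let $\mathrm{OPT}(k)$ be the infimum over $\mathcal D$ of the $k$-th smallest residual.

**Theorem 3.** *For $0<\gamma,\varepsilon\le1$, there is an integer*

$$t_0=\tilde O\big(d^2\gamma^{-3}\varepsilon^{-1}(d\gamma^{-2}+\log\kappa)\big)$$

*depending only on $d,\gamma,\varepsilon,\kappa$, with the following property. Let $t\ge t_0$, $\gamma N<k\le N$ and $\rho>0$. For every solution of (4) and (6), there is an SOS polynomial $\sigma$ with $\Lambda(\sigma)>0$ such that*

$$\hat x=\Lambda(x\sigma)/\Lambda(\sigma)$$

*lies in $\mathcal D$ and has at least $k-\gamma N$ residuals at most $(1+\varepsilon)\rho$. Consequently,*

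$$\frac{\mathrm{OPT}(\lceil k-\gamma N\rceil)}{1+\varepsilon}\ \le\ \rho_t(k)\ \le\ \mathrm{OPT}(k).$$

Here $\tilde O$ hides factors polylogarithmic in $d$, $1/\gamma$, $1/\varepsilon$ and $\log\kappa$.

The idea is to condition $\Lambda$ on which members of a small sample are inliers. Rational functions express this conditioning at any noise scale, but $\Lambda$ accepts only polynomials. We can clear the denominators by reweighting, although the weight then depends on the sample. A dimension count shows that this dependence is harmless: almost the whole space of polynomials is divisible by the common denominator.

*Proof.* Put $\xi=\gamma/5$ and $\beta=1+\varepsilon/3$. Consider the sets

$$J(x)=\{i:\ |a_i(x)|^2\le(1+\varepsilon)^2\rho^2c_i(x)^2\},\qquad x\in\mathbb R^d .$$

They are determined by the signs of quadratic polynomials in $d$ variables, so they have VC dimension $O(d)$ by Warren's bound [17].

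By uniform convergence [16], we can fix $m=O(d\xi^{-2}\log(2d/\xi))$ with the following property. With probability at least $3/4$, a sample of $m$ independent uniform indices estimates all the fractions $|J(x)|/N$ within $\xi$. By Hoeffding's inequality, we can also require that it estimates the mean of any one fixed list of numbers in $[0,1]$ within $\xi$, with probability at least $3/4$.

Put

$$\zeta=\frac{\varepsilon\xi2^{-m}}{8\kappa}.$$

Let $q$ be the least positive integer with $\beta^{1-2q}\le\zeta$, and put $D=2qm$. Choose $n=O(d\xi^{-1}\log(dD/\xi))$ with $e^{\xi n}>(nD+1)^d$. Then $t_0=nD+1$ has the stated size.

*Step 1: a degree at which the dimension grows slowly.* Let $\mathcal H_j$ be $\mathcal P_j$ modulo the polynomials with $\Lambda(f^2)=0$, with inner product $\Lambda(fg)$. Its dimension $h_j$ satisfies $1\le h_j\le(j+1)^d$. By the choice of $n$, some $j\in\{D,2D,\dots,nD\}$ satisfies

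$$h_{j-D}\ge(1-\xi)h_j . \tag{7}$$

Fix this $j$, and note that $j\le t-1$.

By (4a) and (4b), the forms $\Lambda_i(fg)$ define operators $0\preceq Y_i\preceq I$ on $\mathcal H_j$, with sum $kI$. The numbers $w_i=\operatorname{tr}(Y_i)/h_j$ lie in $[0,1]$ and have mean $k/N$.

Fix a sample that estimates this mean, and all the fractions $|J(x)|/N$, within $\xi$. Label its members $l=1,\dots,m$, treating repeated indices as separate copies.

*Step 2: clearing denominators.* Define the SOS polynomials

$$g_l^+=(\beta\rho c_l)^{2q},\qquad g_l^-=|a_l|^{2q},\qquad g_l=g_l^++g_l^-,\qquad E=\prod_{l=1}^mg_l\in\mathcal P_D .$$

The ratio $g_l^+/g_l$ is a soft indicator that view $l$ is an inlier.

The identity $c_l^2-1=(c_l-1)^2+2(c_l-1)$ and (6) give $\Lambda(c_l^2f^2)\ge\Lambda(f^2)$ for $f\in\mathcal P_{t-1}$. Also, $E^2-\prod_l(g_l^+)^2$ is SOS. Applying these facts repeatedly,

$$\Lambda(E^2f^2)\ge(\beta\rho)^{2D}\Lambda(f^2)\qquad\forall f\in\mathcal P_{j-D}.$$

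The image of $E\mathcal P_{j-D}$ in $\mathcal H_j$ therefore has dimension at least $h_{j-D}$. By (7), its codimension is at most $\xi h_j$.

The operator $\frac1m\sum_lY_l$ lies between $0$ and $I$, and has trace at least $(k/N-\xi)h_j$. Its compression to that image has trace at least $(k/N-2\xi)h_j$. A leading eigenvector of the compression gives $F=Ef$, with $f\in\mathcal P_{j-D}$, such that

$$\Lambda(F^2)=1,\qquad\frac1m\sum_l\Lambda_l(F^2)\ge\frac kN-2\xi . \tag{8}$$

*Step 3: a distribution on inlier sets.* We have the identity

$$(1+\zeta)g_l^+-g_l=(\zeta\beta^{2q}-1)(\rho c_l)^{2q}+(\rho^2c_l^2-|a_l|^2)\sum_{p=0}^{q-1}(\rho c_l)^{2p}|a_l|^{2(q-1-p)},$$

in which $\zeta\beta^{2q}\ge1$. Multiply it by $F^2/g_l=g_l(F/g_l)^2$, an SOS polynomial of degree at most $2j-2q$. Applying $\Lambda_l$, and using (4b) and (4c), gives

$$\Lambda_l(F^2)\le(1+\zeta)\,\Lambda_l(g_l^+F^2/g_l)\le(1+\zeta)\,\Lambda(g_l^+F^2/g_l). \tag{9}$$

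For each $S\subseteq\{1,\dots,m\}$, put

$$\sigma_S=Ef^2\prod_{l\in S}g_l^+\prod_{l\notin S}g_l^-,\qquad p_S=\Lambda(\sigma_S).$$

Each $\sigma_S$ is SOS of degree at most $2j$, and

$$\sum_S\sigma_S=F^2,\qquad\sum_{S\ni l}\sigma_S=g_l^+F^2/g_l .$$

Thus $(p_S)$ is a probability distribution. By (8), (9) and $\zeta\le\xi$, the mean of $|S|/m$ is at least $k/N-3\xi$.

Since $|S|/m\le1$, the sets with $|S|/m\ge k/N-4\xi$ have total probability at least $\xi$. Fix one of them with $p_S\ge\xi2^{-m}$. Take $\sigma=\sigma_S$, and define $\hat x$ as in the statement. Every affine function $\phi$ satisfies $\phi(\hat x)=\Lambda(\phi\sigma_S)/p_S$. By (6), $\hat x\in\mathcal D$.

*Step 4: the members of $S$ are inliers at $\hat x$.* Fix $l\in S$ and a unit vector $\nu$. Put $y=\beta\rho c_l$ and $z=\nu\cdot a_l$.

The binary form $\beta y^{2q}+\zeta z^{2q}-y^{2q-1}z$ is nonnegative. Indeed, the first term dominates the last when $|z|\le\beta|y|$, and the second dominates it otherwise, because $\zeta\ge\beta^{1-2q}$. The form is therefore SOS.

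Since $|a_l|^2-z^2$ is SOS, so is $g_l^--z^{2q}$. Hence

$$B=\beta g_l^++\zeta g_l^--y^{2q-1}z$$

is SOS. Write $\sigma_S=g_l^+\sigma'$ and $\sigma_{S\setminus\{l\}}=g_l^-\sigma'$, where $\sigma'$ is SOS. By (6), $\Lambda(yB\sigma')\ge0$. Expanding this, and using (6) again,

$$\Lambda(z\sigma_S)\le\beta\Lambda(y\sigma_S)+\zeta\Lambda(y\sigma_{S\setminus\{l\}})\le\beta^2\rho\,\Lambda(c_l\sigma_S)+\zeta\beta\rho\kappa .$$

Divide by $p_S\ge\xi2^{-m}$, and use $c_l(\hat x)\ge1$:

$$\nu\cdot a_l(\hat x)\le\Big(\beta^2+\frac{\beta\varepsilon}8\Big)\rho\,c_l(\hat x)\le(1+\varepsilon)\rho\,c_l(\hat x).$$

This holds for every $\nu$, so $r_l(\hat x)\le(1+\varepsilon)\rho$.

At least a fraction $k/N-4\xi$ of the sample thus belongs to $J(\hat x)$. By the choice of the sample, $|J(\hat x)|\ge k-5\xi N=k-\gamma N$.

The lower bound on $\rho_t(k)$ follows. The upper bound holds because evaluation at a point of $\mathcal D$ satisfies (6). □

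Taking $k=\lceil(1/2+\gamma)N\rceil$ shows that $\hat x$ has median error at most $(1+\varepsilon)\rho$, for every feasible threshold $\rho>0$. Conversely, infeasibility proves that no point of $\mathcal D$ has $k$ residuals at most $\rho$.

## 5. Conclusions

Robust triangulation need not give up convexity. With well-spread cameras, a $4\times4$ lift reaches the optimal breakdown point, and a simple reweighting iteration computes the estimate. For arbitrary cameras and a bounded depth range, a lift whose degree does not grow with $N$ approximates the LMS problem, up to a small error in rank.

The results are theoretical, and we have not run experiments. The constants in Theorems 1 and 2 are not optimized, and the level in Theorem 3 is too high for direct use. We do not know the lowest level that handles cameras on a straight track.
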